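# Model Selection in Batch Reinforcement Learning: An Oracle Inequality for the Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds a fixed dataset of transitions and $M$ nested classes of action-value functions. It wants to do as well as if it knew which class best balances inherent Bellman error against complexity. The obstacle is that enlarging a class can increase its inherent Bellman error in a way the data do not reveal. Earlier oracle inequalities therefore require an exactly complete class, or measure every class against the largest one.

We give a learner with regret
$$\widetilde O\Big(\min_k\Big\{H\alpha_k+H^2\sqrt{C\ln N_k/n}\Big\}\Big).$$
Here $H$ is the horizon, $n$ the sample size, $C$ the standard concentrability coefficient, $N_k$ the size of class $k$, and $\alpha_k$ the inherent Bellman error of class $k$ alone, in the supremum norm or in $L^{\ln n}$. The learner knows neither $C$ nor any $\alpha_k$. Its policy completes the selection while it acts, by keeping one counter per class.

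Lower bounds explain the form of this result. Markov policies must lose a further factor $H$ on the approximation error, and all policies must lose a logarithm. No comparable inequality holds with $L^2$ error or with single-policy coverage.

## 1 Introduction

In supervised learning, a held-out sample lets one choose a model class almost as well as an oracle could. Lee, Tucker, Nachum and Dai [1] asked for the counterpart in batch policy optimization. For linear contextual bandits they separated three sources of error: approximation, complexity and coverage. They showed that the three cannot be balanced at once, and that the first two can be if one accepts worst-case coverage. They left open both reinforcement learning and general function classes.

Reinforcement learning adds a difficulty that bandits do not have. The approximation error of a class is its *inherent Bellman error*, which measures how far the class is from being closed under the Bellman operator [3, 4, 5]. A larger class has more functions to fit with, but it also has more backups to fit. Its error can therefore be much larger than that of a subclass, even when it appears to fit the data perfectly.

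The closest result is the ModBE algorithm of Lee, Tucker, Nachum, Dai and Brunskill [2]. It competes with the smallest class whose error is exactly zero. If there is no such class, its bound involves the error that a class makes on the backups of the *largest* class. That bound can be vacuous when a small class is almost complete and a large one is far from complete. We prove an oracle inequality in which each class is charged only for its own error.

### 1.1 Contributions

**An Oracle Inequality.** The main result, Theorem 2, is the bound in the abstract. It holds for general nested classes and arbitrary data distributions with finite concentrability. The approximation term carries no factor of $C$. The same learner recovers both guarantees of [2] up to logarithmic factors.

**Selection During Deployment.** Our learner does not commit to a class. Its policy follows a rich value function, while each simpler one records how much the chosen actions cost by its own estimate. When a recorded cost would exceed its budget, the simpler function takes control. Theorem 3 shows that this use of memory is necessary.

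**Hardness of Stronger Objectives.** Theorem 1 shows that the error cannot be measured in $L^p$ for any $p=o(\ln n/\ln\ln n)$, and that coverage of an optimal policy does not suffice. Both statements hold for two linear classes and complete episodes of the uniform policy.

### 1.2 Related Work

**Selecting Value Functions.** Farahmand and Szepesvári [6] select by estimating Bellman errors, assuming known accuracy bounds for the estimator. Jiang, Kulesza and Singh [7] treat nested state abstractions. BVFT [8, 9] needs only realizability, but under a stronger coverage condition that constrains every transition. Tournaments have also been developed for policy evaluation [10]. Under standard concentrability, nestedness cannot be dropped [2, Appendix A].

**Techniques.** Using larger classes to check smaller ones comes from [2, 7]. Our checks are test-function constraints in the style of Zanette and Wainwright [11]. We threshold differences of functions to avoid amplifying misspecification, an idea of Amortila, Cao and Krishnamurthy [12].

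The geometric list of tolerances recalls Lepski's method and SLOPE [13], although those methods trust the larger classes. Abandoning untrusted advice when it becomes too costly is familiar in online algorithms [14], and Lemma 6 is a relative of Khasminskii's lemma. The lower bounds hide states as Foster et al. [15] do. The blocks in Theorem 1 adapt a device of Jia et al. [16].

## 2 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$ and $y_+=\max\{y,0\}$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms of $n,H,M,1/\delta$. We use Ville's inequality: a nonnegative supermartingale satisfies $\Pr(\max_h Y_h\ge t)\le \mathbb EY_1/t$.

### 2.1 Markov Decision Processes

An MDP has horizon $H$, countably many states, finitely many actions, an initial distribution, transition kernels $P_h$ and rewards $r_h(x,a)\in[0,1]$. A policy may be randomized and may depend on the history of the current episode. It is *Markov* if it depends only on the step and the current state.

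For a sequence $q=(q_1,\dots,q_H)$ of bounded state-action functions, put $q_{H+1}=0$ and define
$$V^q_h(x)=\max_a q_h(x,a),\qquad T_hq_{h+1}=r_h+P_hV^q_{h+1}.$$
The *residual* and the *gap* of $q$ are
$$R^q_h=q_h-T_hq_{h+1},\qquad \Delta^q_h(x,a)=V_h^q(x)-q_h(x,a)\ge0 .$$
The optimal sequence $Q^*$ has residual zero. The regret of $\pi$ is the optimal expected return minus that of $\pi$. By telescoping,
$$\mathrm{Reg}(\pi)=\mathbb E_\pi\sum_{h=1}^H\Delta^{Q^*}_h(x_h,a_h).\tag{1}$$

### 2.2 Batch Learning

For each step $h$, the learner receives $n$ independent tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$, $r=r_h(x,a)$ and $x'\sim P_h(\cdot\mid x,a)$. Data from different steps may be dependent, so $n$ independent logged episodes are a special case. When $h$ is understood, $\widehat{\mathbb E}$ is the empirical mean, $\|\cdot\|_n$ is the empirical $L^2$ norm, and $\|\cdot\|_\mu$ is the $L^2(\mu_h)$ norm.

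**Definition 1.** Let $d_h^\pi$ be the law of $(x_h,a_h)$ under $\pi$, and let $C(\pi)=\sup_{h,x,a}d_h^\pi(x,a)/\mu_h(x,a)$, with $0/0=0$. The *concentrability coefficient* $C$ is the supremum of $C(\pi)$ over Markov policies.

## 3 Model Selection for Batch Reinforcement Learning

### 3.1 Batch Regret for a Single Model Class

A model class is a product $\mathcal F_k=\prod_{h\le H}\mathcal F_{k,h}$, where the functions in $\mathcal F_{k,h}$ take values in $[0,H-h+1]$. We set $\mathcal F_{k,H+1}=\{0\}$.

**Definition 2.** For $p\in[1,\infty]$, the *inherent Bellman error* of $\mathcal F_k$ is
$$\alpha_k(p)=\max_h\ \sup_{f'\in\mathcal F_{k,h+1}}\ \inf_{f\in\mathcal F_{k,h}}\|f-T_hf'\|_{L^p(\mu_h)} .$$
The class is *complete* if this error is zero.

The error is nondecreasing in $p$, and it never exceeds the usual supremum-norm error. For $M$ finite classes and a failure probability $\delta\in(0,1)$, put
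$$N_k=\max_h|\mathcal F_{k,h}|,\qquad \ell_k=\ln\frac{8N_k^3nH^2M}{\delta},\qquad s_k=H\sqrt{\frac{2\ell_k}{n}} .$$
The standard analysis of fitted Q-iteration with the single class $\mathcal F_k$ [3, 4] gives
$$\mathrm{Reg}\lesssim H\sqrt C\,\big(\alpha_k(2)+s_k\big).\tag{2}$$
The quantities $\alpha_k$, $s_k$ and $C$ correspond to the three sources of error in [1].

### 3.2 Model Selection Objectives

The learner is given the data, $\delta$, and classes that are *nested*: $\mathcal F_{k,h}\subseteq\mathcal F_{k+1,h}$ for all $k<M$ and all $h$. It is not given $C$, $\mu_h$ or any $\alpha_k$. We seek a bound like (2) with a minimum over $k$. The sequence $s_k$ is nondecreasing, whereas $\alpha_k$ need not be monotone.

To compare with earlier work, define
$$\bar\alpha_k=\max_{j\ge k}\alpha_j(2).$$
ModBE attains (2) when $\alpha_k(2)=0$. In general it attains (2) with $\alpha_k(2)$ replaced by the $L^2$ error of $\mathcal F_k$ on all backups of $\mathcal F_M$. By nestedness, that error is at least $\bar\alpha_k$.

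**Remark 1.** By a *linear class of dimension $d_k$* we mean the functions in a $d_k$-dimensional space that obey the range constraint. Replace each such class by a maximal $1/n$-separated subset in the supremum norm, and take unions over smaller indices to preserve nestedness. This raises $\alpha_k(p)$ by at most $1/n$ and gives $\ln N_k\le d_k\ln(1+2nH)+\ln k$. For linear classes, $s_k$ refers to these finite classes.

## 4 A Negative Result for Model Selection

Two strong objectives suggest themselves. One is to keep the $L^2$ error of (2). The other is to replace $C$ by $C(\pi^*)$, as pessimistic methods do for a single class. One construction rules out both.

**Theorem 1.** *Let $m,L\ge2$ be integers, $H=mL+2$ and $\nu=3L2^{-m}$. Suppose $\nu\le1/4$ and $n\le 2^L/(4m)$. There are a finite state space, two actions and nested linear classes of dimensions $2$ and $6$ with the following property. Given $n$ episodes of the uniform policy, every learner has expected regret at least $1/20$ on some MDP of one of these types:*

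- *(A) $C\le160H$, and $\alpha_1(p)\le\nu^{1/p}$ for every $p$.*
- *(B) $C\le2^{m+3}$, an optimal policy has $C(\pi^*)\le4$, and $\mathcal F_2$ is complete.*

*If also $n\nu\le1/4$, we may require in (A) that $\mathcal F_1$ be complete.*

**Corollary 1.**

*(a) Fix a positive integer $c$, and let $1\le p=p(n)=o(\ln n/\ln\ln n)$. With $\delta=1/n$, no learner satisfies on all instances*
$$\mathbb E\,\mathrm{Reg}\le (cCH\ln n)^c\min_k\big(\alpha_k(p)+s_k\big)^{1/c}.$$

*(b) Suppose the learner is promised that one of two nested linear classes, of dimensions $2$ and $6$, is complete, and that $C(\pi^*)\le160H$. Expected regret below $1/20$ still requires $2^{\Omega(\sqrt H)}$ episodes.*

The proofs are in Appendix B. On the instances behind (b), a learner told which class is complete needs only polynomially many episodes. It can use fitted Q-iteration in case (A), and tabular pessimism [17] on three aggregated states in case (B).

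In the construction, the small class is wrong only on a rare set of states. The data cannot reveal whether some policy reaches that set often. Since the $L^2$ norm gives such a set little weight, this points toward a higher moment.

## 5 A Positive Result for General Model Classes

We show that $p=\ln n$ is enough. By Corollary 1(a), this exponent is optimal up to a factor $\ln\ln n$.

### 5.1 Checking smaller classes with larger ones

Let $S_\theta(y)=\operatorname{sign}(y)(|y|-\theta)_+$. Class $j$ supplies the test functions
$$\mathcal W_{j,h}=\Big\{S_\theta(g-g'):\ g,g'\in\mathcal F_{j,h},\ \theta\in\{0,\tfrac1n,\tfrac2n,\dots,H\}\Big\}.$$
A sequence $f\in\mathcal F_k$ *passes test $(k,\varepsilon,\lambda)$* if, for all $h$, all $j\ge k$ and all $w\in\mathcal W_{j,h}$,
$$\widehat{\mathbb E}\Big[w(x,a)\big(f_h(x,a)-r-V^f_{h+1}(x')\big)\Big]\le\varepsilon\,\widehat{\mathbb E}|w|+(\lambda+4s_j)\|w\|_n .\tag{3}$$
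The tolerance $\varepsilon$ allows a uniformly small residual. The tolerance $\lambda$ allows a residual that is small in $L^2$.

**Algorithm 1: Batch stage**

1. For each $k$, let $\varepsilon_k$ be the least $\varepsilon\ge0$ for which a sequence in $\mathcal F_k$ passes test $(k,\varepsilon,0)$. Call such a sequence $f^k$.
2. For each $k$, let $\lambda_k$ be the least $\lambda\ge0$ for which a sequence in $\mathcal F_k$ passes test $(k,0,\lambda)$. Call such a sequence $g^k$.
3. Let $\hat k$ minimize $\lambda_k+s_k$, and let $\hat s$ be the minimum.
4. Scan the indices with $s_k\le\hat s$ in increasing order. Keep $k=1$. Keep a later $k$ if $\varepsilon_k<\varepsilon_{k'}/6$, where $k'$ is the last index kept.
5. List the kept pairs $(f^k,\varepsilon_k)$ in order, followed by $(g^{\hat k},0)$. Write this list as $(q^1,\gamma_1),\dots,(q^I,\gamma_I)$, and return the policy $\hat\pi$ of Algorithm 2.

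The minima exist because the classes are finite and tolerance $H$ is always feasible. The list satisfies $\gamma_1\le H$ and $\gamma_{i+1}\le\gamma_i/6$.

If $\mathcal F_j$ is nearly complete, it checks all smaller classes reliably. An initial part of the list therefore has residuals about as small as its tolerances claim. We do not know where that part ends, and later entries may be badly wrong.

### 5.2 Acting within budgets

Suppose $|R^q|\le\gamma$ everywhere. From any state, an optimal policy accumulates expected $q$-gap at most $2H\gamma$. Because this holds from every state, the accumulated gap has an exponential tail and rarely exceeds a multiple of $H\gamma\ln n$. Conversely, any policy that respects such a limit has regret $O(H\gamma\ln n)$. Enforcing the limit thus protects against a wrong later entry and rarely obstructs a correct one.

**Algorithm 2: The policy $\hat\pi$, for one episode**

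1. Set budgets $B_i=42H\gamma_i\ln n$, counters $G_i=0$, and the current index $J=I$.
2. At each step $h$, observe $x_h$ and proceed as follows.
   - (a) Let $a$ maximize $q^J_h(x_h,\cdot)$, with a fixed rule for ties.
   - (b) If $G_i+\Delta^{q^i}_h(x_h,a)>B_i$ for some $i<J$, set $J$ to the largest such $i$ and return to (a).
   - (c) Otherwise play $a$, and add $\Delta^{q^i}_h(x_h,a)$ to $G_i$ for each $i\le J$.

The policy does not observe rewards and carries nothing between episodes.

**Theorem 2 (main result).** *Let the classes be finite and nested, and let $n\ge16$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat\pi)\lesssim H\min_{k\in[M]}\Big\{\alpha_k(\ln n)\cdot\ln n+\sqrt C\,s_k\ln\ln n\Big\}.\tag{4}$$
*In particular, (4) holds with the supremum-norm inherent Bellman error. On the same event,*
$$\mathrm{Reg}(\hat\pi)\lesssim H\sqrt C\,(\ln\ln n)\min_{k\in[M]}\{\bar\alpha_k+s_k\}.\tag{5}$$

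The proof is in Appendix C. The $k$th term of (4) places no condition on the errors of the other classes. Taking a complete class in (4) gives the first guarantee of [2], and (5) gives the second, both up to logarithms.

### 5.3 The logarithm and the memory are necessary

**Theorem 3.** *Let $H\ge4$ be even, $0<\varepsilon\le1/H$ and $n\ge1$. Let $\ell\le H/2$ be a positive integer. There are a finite state space, two actions, nested linear classes of dimensions $2$ and $8$, and two families of instances with $C\le16$, such that:*

- *in family A, $\alpha_1(\infty)\le\varepsilon$;*
- *in family B, $\mathcal F_2$ is complete.*

*Let $\mathrm R_A$ and $\mathrm R_B$ be a learner's worst expected regrets on these families. Every learner satisfies*
$$\mathrm R_A\ge H\varepsilon\ell/40\qquad\text{or}\qquad \mathrm R_B\ge H\varepsilon2^{-\ell}/40 .$$
*Every learner that returns Markov policies satisfies*
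$$\mathrm R_A\ge H^2\varepsilon/80\qquad\text{or}\qquad \mathrm R_B\ge\varepsilon/80 .$$

The proof, in Appendix D, uses data drawn independently across steps.

To interpret the theorem, take $n\ge H^{20}$ large, $\varepsilon=n^{-1/4}$ and $\ell=\min\{H/2,\lfloor\frac18\log_2n\rfloor\}$. A learner with the usual regret $\widetilde O(H^2/\sqrt n)$ on B must then have regret $\Omega(H\varepsilon\min\{H,\ln n\})$ on A. Theorem 2 gives $O(H\varepsilon\ln n)$, so its approximation term is optimal up to a constant when $H\ge\ln n$. A learner that selects one value function and acts greedily must instead pay $\Omega(H^2\varepsilon)$.

## 6 Discussion

Approximation error and complexity can be balanced in batch reinforcement learning with general nested classes, at a logarithmic price and without knowledge of coverage. This requires measuring the error in a high moment and allowing the returned policy to have memory.

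Our guarantee is statistical. Algorithm 1 searches over the classes, whereas ModBE needs only least-squares regression. We do not know whether (4) can be attained with a regression oracle. We also do not know whether the factor $\ln\ln n$ is needed.

## Appendix A. Hiding Part of the State

Both lower bounds start from *latent* MDPs with states $(z,u)$, where $z$ is a visible cell and $u\in\{0,1\}$ is a flag. The actions are $0$ and $1$, and rewards depend only on $(z,a)$.

Subject to the range constraint, $\mathcal F_1$ consists of all functions of $a$, and $\mathcal F_2$ consists of all functions of $(z,a)$. Two facts follow directly.

- A backup of a function in $\mathcal F_1$ is the reward plus a constant.
- If the next cell's law does not depend on $u$, then $\mathcal F_2$ is complete.

A *lift* has states $(z,i)$ with a label $i\in[2N]$. For each step, fix a map $\chi_h:[2N]\to\{0,1\}$ that takes each value $N$ times. State $(z,i)$ behaves as $(z,\chi_h(i))$. Whenever a latent state $(z,u)$ is drawn, whether by the MDP or from $\mu_h$, its label is uniform on $\chi_h^{-1}(u)$. Labels are fresh given the latent state, so lifting preserves $C$, the optimal value and the errors $\alpha_k(p)$. The classes do not depend on $\chi$.

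Call a learner *blind* if neither it nor its policy observes flags.

**Lemma 1.** *For every learner on the lifted state space there is a randomized blind learner with the following property. On every latent instance, its expected regret is within $8H^3(n+1)^2/N$ of the original learner's expected regret averaged over uniformly random $\chi$. If the original learner returns Markov policies, so does the blind one.*

*Proof.* The blind learner attaches an independent uniform label to every state, in the data and during deployment, and runs the original learner. This preserves the Markov property.

The data and one deployment episode involve at most $D=2H(n+1)$ labels. Generate them in order, with $\chi$ unrevealed. Given the past and the new latent state, a true label repeats an earlier label of its step with probability at most $D/N$. Otherwise, by symmetry, it is uniform among the unused labels. Its conditional law is therefore within $2D/N$ of uniform in total variation. The two experiments can be coupled to agree except with probability $2D^2/N$, and returns lie in $[0,H]$. ∎

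It thus suffices to prove lower bounds for blind learners with slightly better constants, and then take $N$ large.

## Appendix B. Proof of Theorem 1

### B.1 Construction

The cells are *safe*, *on* and *off*. Outside *on*, the flag is $0$.

At step $1$ the state is fixed. Action $0$ pays $1/2$ and leads to *safe*, which is absorbing. Action $1$ pays $1$ and leads to $(\textit{on},1)$. Steps $2,\dots,H-1$ form $m$ blocks of length $L$, and at these steps action $a$ pays $a$. Step $H$ pays $1-\mathbf 1\{z=\textit{on}\}$.

Let $\eta=1/(4m)$. In instance A, the transitions at a step of block $j$ are as follows.

- From *off*, under either action, move to *on* with probability $2^{-j}$ and draw a *fresh* flag from $\mathrm{Bernoulli}(\eta)$. Otherwise remain *off*.
- From *on*, action $0$ leads to *off*.
- From *on*, action $1$ leaves the state unchanged, except at the last step of the block. There the flag is *inspected*: flag $1$ leads to *off*, and flag $0$ leads to $(\textit{on},1)$.

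Instance B is the same, except that all flags are $0$ and each inspection leads to *off* independently with probability $\eta$. Thus $\mathcal F_2$ is complete in B. Instance A° is A with the final reward replaced by $1$, so $\mathcal F_1$ is complete in A°.

### B.2 Coverage and approximation error

In A, a stay in *on* survives at most one inspection, and the stay begun at step $2$ survives none. Count step $H$ as belonging to block $m+1$. To be *on* during block $j\ge2$, an episode must have entered by a transition made at the last step of block $j-2$ or later. Hence, under any policy and at any step of block $j$,
$$\Pr(z=\textit{on})\le 2^{-(j-2)}+L2^{-(j-1)}+L2^{-j}\le5L2^{-j}.\tag{6}$$
This is also trivially true for $j=1$. At step $H$ the bound is at most $\nu$. Only the last reward depends on the state, so $\alpha_1(p)\le\nu^{1/p}$ in A.

Under the uniform policy, *safe* has probability $1/2$ from step $2$ on, and *off* has probability at least $1/4$ from step $3$ on. At steps $2$ and $3$, every reachable state has probability at least $1/4$. At a later step in block $j$, entries from *off* give each state $(\textit{on},u)$ of A probability at least $\eta2^{-j}/4$.

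Each action has probability $1/2$. By (6), instances A and A° therefore have $C\le40L/\eta\le160H$. In B, the same count gives *on* probability at least $2^{-m}/4$, so $C\le2^{m+3}$.

### B.3 The first action

Call $H$ minus the return the *loss*. Starting with action $0$ gives loss at least $1/2$, with equality if action $1$ is played afterwards.

In A and A°, always playing $1$ has expected loss at most $\nu\le1/4$. Starting with $0$ therefore costs regret at least $1/4$.

In B, suppose the first action is $1$, and draw the $m$ inspection coins in advance. With probability at least $3/4$, none of them leads to *off*. In that case the episode either plays $0$ in a block or ends in *on*, and it loses at least $1$. So starting with $1$ costs regret at least $1/4$. An optimal policy plays $0$ and then always $1$, and it has $C(\pi^*)\le4$.

### B.4 Indistinguishability

In A, a flag is inspected at most once and has no visible effect before then. Inspecting a fresh flag is thus the same as tossing the coin of B. A flag that is not fresh is assigned on arrival at the start of a block. It is inspected only if action $1$ is played throughout that block.

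The visible parts of a uniform episode in A and B can therefore be coupled to agree except with probability $m2^{-L}$. The visible datasets are within $nm2^{-L}\le1/4$ in total variation. Those of A and A° are within $n\nu$.

For the pair (A, B), and also for (A°, B) when $n\nu\le1/4$, the distance is at most $1/2$. By Section B.3, a blind learner's two expected regrets sum to at least $\frac14(1-\frac12)$. One of them is at least $1/16$, and Lemma 1 completes the proof. ∎

### B.5 Proof of Corollary 1

For (a), take $L=4c^2m$ and $n=\lfloor2^L/(4m)\rfloor$, and let $m\to\infty$. In case (A), the factor $(cCH\ln n)^c$ is polynomial in $m$. Meanwhile $s_1$ is exponentially small, and $\nu^{1/p}=m^{-\omega(1)}$ because $p=o(m/\ln m)$. In case (B), the proposed bound is at most $\mathrm{poly}(m)\,2^{cm}n^{-1/(2c)}\le\mathrm{poly}(m)\,2^{-cm}$. Both bounds tend to zero, contradicting Theorem 1.

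For (b), take $L=m$. The last statement of Theorem 1 then applies to every $n\le2^m/(12m)$, and $H=m^2+2$. ∎

## Appendix C. Proof of Theorem 2

Write $\alpha_k=\alpha_k(\ln n)$. Call a sequence $q$ *$(\varepsilon,b)$-consistent* if
$$\big\|(|R^q_h|-\varepsilon)_+\big\|_\mu\le b\quad\text{for every }h.$$

### C.1 Concentration

Let $\mathcal V_{j,h}$ consist of $\mathcal W_{j,h}$ together with the functions
$$|g-T_hf'|\quad\text{and}\quad(|g-T_hf'|-3\alpha_j)_+,\qquad g\in\mathcal F_{j,h},\ f'\in\mathcal F_{j,h+1}.$$
These functions are bounded by $H$ and do not depend on the data.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $j$, $h$, $f'\in\mathcal F_{j,h+1}$, $w\in\mathcal W_{j,h}$ and $v\in\mathcal V_{j,h}$:*
$$\Big|\widehat{\mathbb E}\big[w\cdot\big(r+\max_{a'}f'(x',a')-T_hf'\big)\big]\Big|\le s_j\|w\|_n,\tag{7}$$
$$\|v\|_n\le2\|v\|_\mu+s_j,\qquad \|v\|_\mu\le2\|v\|_n+s_j.\tag{8}$$

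*Proof.* Given the state-action pairs at step $h$, the noise terms in (7) are independent, centered, and lie in intervals of length $H$. By Hoeffding's inequality, each instance of (7) fails with probability at most $2e^{-4\ell_j}$.

For $X=v^2/H^2\in[0,1]$, we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Except with probability $2e^{-\ell_j}$, Chernoff's bound gives
$$\widehat{\mathbb E}X\le2\mathbb EX+\ell_j/n,\qquad \mathbb EX\le2\widehat{\mathbb E}X+2\ell_j/n.$$
These imply (8). For each $(j,h)$, the total failure probability is at most $4N_j^3(nH+3)e^{-\ell_j}\le\delta/(HM)$. ∎

From now on, fix a dataset in this event.

### C.2 What the tests certify

**Lemma 3.** *For every $k$, we have $\varepsilon_k\le3\alpha_k$ and $\lambda_k\le2\alpha_k(2)$. If $f\in\mathcal F_k$ passes test $(k,\varepsilon,\lambda)$, then for every $j\ge k$:*

1. *$f$ is $(\varepsilon+6\alpha_j,\ 2\lambda+19s_j)$-consistent;*
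2. *$f$ is $(\varepsilon,\ 2\lambda+5\alpha_j(2)+14s_j)$-consistent.*

*Proof.* For each $f'\in\mathcal F_{j,h+1}$, and for either choice
$$(\kappa,b)=(3\alpha_j,s_j)\qquad\text{or}\qquad(\kappa,b)=(0,\alpha_j(2)),$$
there are $g\in\mathcal F_{j,h}$ and a nonnegative $v\in\mathcal V_{j,h}$ with
$$|g-T_hf'|\le\kappa+v,\qquad\|v\|_\mu\le b,\qquad \|v\|_n\le 2b+s_j.\tag{9}$$
For the second choice, take the best $L^2$ approximation. For the first, take the best $L^{\ln n}$ approximation. By Markov's inequality, its error exceeds $3\alpha_j$ with probability at most $3^{-\ln n}\le1/n$, so $\|v\|_\mu\le H/\sqrt n\le s_j$. In both cases the empirical bound follows from (8).

Construct $f\in\mathcal F_k$ backwards in $h$, using (9) with $j=k$. By (7) and Cauchy–Schwarz, the left side of (3) is at most $\kappa\widehat{\mathbb E}|w|+(2b+s_k+s_j)\|w\|_n$ for every $j\ge k$. The two choices of $(\kappa,b)$ give the bounds on $\varepsilon_k$ and $\lambda_k$.

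Now suppose $f$ passes test $(k,\varepsilon,\lambda)$, and fix $j\ge k$ and $h$. By nestedness, (9) applies to $f'=f_{h+1}$. We claim that
$$\big\|(|R_h^f|-\varepsilon-2\kappa)_+\big\|_\mu\le2\lambda+5b+14s_j.\tag{10}$$
This is trivial if $\varepsilon+\kappa>H$. Otherwise, let $\theta$ be the least grid point that is at least $\varepsilon+\kappa$, and put $w=S_\theta(f_h-g)\in\mathcal W_{j,h}$. Write $y=r+V^f_{h+1}(x')$. Since $w\cdot(f_h-g)=w^2+\theta|w|$, inequalities (3), (7) and (9) give
$$\begin{aligned}\|w\|_n^2+\theta\,\widehat{\mathbb E}|w|&=\widehat{\mathbb E}[w(f_h-y)]+\widehat{\mathbb E}[w(y-T_hf')]+\widehat{\mathbb E}[w(T_hf'-g)]\\&\le(\varepsilon+\kappa)\widehat{\mathbb E}|w|+(\lambda+2b+6s_j)\|w\|_n .\end{aligned}$$
Hence $\|w\|_n\le\lambda+2b+6s_j$, and (8) gives $\|w\|_\mu\le2\lambda+4b+13s_j$. Finally,
$$|R^f_h|\le\theta+|w|+\kappa+v\le\varepsilon+2\kappa+\tfrac1n+|w|+v .$$
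As $1/n\le s_j$, this proves (10). The two choices of $(\kappa,b)$ give statements 1 and 2. ∎

### C.3 Comparing accumulated gaps

Probabilities in this subsection and the next concern one deployment episode. For a sequence $q$, let $U^q$ be the optimal value function for the reward $|R^q|$:
$$U^q_{H+1}=0,\qquad U^q_h(x)=\max_a\big\{|R^q_h(x,a)|+P_hU^q_{h+1}(x,a)\big\}.$$
Backward induction gives $|V^q_h-V^{Q^*}_h|\le U^q_h$. Also $U^{Q^*}=0$.

**Lemma 4.** *Let $q$ be $(\varepsilon,b)$-consistent, $\beta=\sqrt C\,b$ and $\theta\ge0$. Then $U^q_h\le H(\varepsilon+\theta)+Z_h$, where $Z_h(x_h)$ is a nonnegative supermartingale under every policy and $\mathbb EZ_1(x_1)\le H\beta$. If $\theta>0$, then also $\mathbb EZ_1(x_1)\le H\beta^2/\theta$.*

*Proof.* Put $y_h=(|R^q_h|-\varepsilon)_+$, and let $Z$ be the optimal value function for the reward $(y_h-\theta)_+$. The bound on $U^q$ and the supermartingale property follow from the Bellman equation. Every Markov policy has $\mathbb E\,y_h^2\le\beta^2$, and a Markov policy attains $Z$. It remains to use $(y-\theta)_+\le y$ and, for $\theta>0$, $(y-\theta)_+\le y^2/\theta$. ∎

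**Lemma 5.** *For sequences $q,q'$, define*
$$\Phi_h=V^q_h-V^{q'}_h+U^q_h+U^{q'}_h,\qquad D_h=\Delta^q_h-\Delta^{q'}_h .$$
*Then $0\le\Phi_h\le2(U^q_h+U^{q'}_h)$. Moreover, for all $(x,a)$,*
$$0\le P_h\Phi_{h+1}(x,a)\le\Phi_h(x)-D_h(x,a).\tag{11}$$

*Proof.* The first claim follows from $|V^q_h-V^{q'}_h|\le U^q_h+U^{q'}_h$. For (11), the definitions give
$$P_h(V^q_{h+1}-V^{q'}_{h+1})=V^q_h-V^{q'}_h-D_h-R^q_h+R^{q'}_h .$$
Add the inequalities $P_hU^q_{h+1}\le U_h^q-|R^q_h|$ and $P_hU^{q'}_{h+1}\le U_h^{q'}-|R^{q'}_h|$. ∎

The next lemma shows that two accurate sequences rarely assign very different total costs to an episode.

**Lemma 6.** *Fix any policy, sequences $q,q'$ and numbers $B,K>0$. Let $O$ be the event that, for some step $h$ and some action $a$,*
$$\sum_{t<h}\Delta^q_t(x_t,a_t)+\Delta^q_h(x_h,a)>B\quad\text{and}\quad\sum_{t<h}\Delta^{q'}_t(x_t,a_t)+\Delta^{q'}_h(x_h,a)\le\frac B6 .$$
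*Then*
$$\Pr(O)\le9e^{-B/(6K)}+\Pr\Big(\max_h\,(U^q_h+U^{q'}_h)(x_h)>K\Big).$$

*Proof.* In the notation of Lemma 5, put
$$W_h=K+\Phi_h(x_h),\qquad Y_h=\frac{W_h}{W_1}\exp\Big(\sum_{t<h}\frac{D_t(x_t,a_t)}{W_t}\Big).$$
By (11), the conditional mean of $W_{h+1}$ given the history and $a_h$ is at most $W_h-D_h(x_h,a_h)$. Since $(1-y)e^y\le1$ for every real $y$, the process $Y_h$ is a nonnegative supermartingale with $Y_1=1$.

Suppose that $O$ occurs at $(h,a)$ and that $(U^q_t+U^{q'}_t)(x_t)\le K$ for all $t$. Then $K\le W_t\le3K$. Gaps are nonnegative, so $D_t/W_t\ge\Delta^q_t/(3K)-\Delta^{q'}_t/K$. Summing gives
$$\sum_{t<h}\frac{D_t(x_t,a_t)}{W_t}+\frac{D_h(x_h,a)}{W_h}>\frac B{3K}-\frac B{6K}=\frac B{6K}.$$
By (11), the last term on the left is at most $1$. Thus $Y_h\ge\frac13e^{B/(6K)-1}$. Ville's inequality and $3e<9$ finish the proof. ∎

### C.4 Regret of the budgeted policy

**Proposition 1.** *Run Algorithm 2 on any list with nonnegative tolerances satisfying $\gamma_{i+1}\le\gamma_i/6$. Suppose there are $\omega,b\ge0$ and an index $m$ such that $\gamma_m\le\omega$ and $q^i$ is $(\gamma_i+\omega,b)$-consistent for all $i\le m$. Then*
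$$\mathrm{Reg}(\hat\pi)\lesssim H\omega\ln n+H\sqrt C\,b\ln\ln n+H\gamma_1/n .$$
*No accuracy is required of the entries after $m$.*

*Proof.* Put $\beta=\sqrt C\,b$ and $\eta=\omega+\beta/\ln n$. Replace $m$ by the first index with $\gamma_m\le\eta$. This can only decrease $m$, so the consistency assumption still holds for $i\le m$.

Let $J_h$ be the value of $J$ when action $a_h$ is played. It is nonincreasing in $h$ and is determined by $x_1,\dots,x_h$. The algorithm maintains $G_i\le B_i$ for all $i\le J$. We split the sum (1) into the steps with $J_h\ge m$ and, for each $i<m$, the steps with $J_h=i$.

*A bound for one interval.* Each of these sets of steps is an interval $[\sigma,\sigma')$ between stopping times. Apply Lemma 5 to $(Q^*,q^i)$. By (11), the process $\Phi_h(x_h)+\sum_{t<h}D_t(x_t,a_t)$ is a supermartingale. Optional stopping and $0\le\Phi\le2U^{q^i}$ give
$$\mathbb E\sum_{\sigma\le h<\sigma'}\Delta^{Q^*}_h(x_h,a_h)\le\mathbb E\sum_{\sigma\le h<\sigma'}\Delta^{q^i}_h(x_h,a_h)+2\,\mathbb E\big[\mathbf 1\{\sigma<\sigma'\}\,U^{q^i}_\sigma(x_\sigma)\big].\tag{12}$$

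*Steps with $J_h\ge m$.* Use (12) with $i=m$ and $\sigma=1$. The accumulated $q^m$-gap is at most $B_m\le42H\eta\ln n$. The sequence $q^m$ is $(2\eta,b)$-consistent. By Lemma 4 with $\theta=0$, these steps contribute at most
$$42H\eta\ln n+4H\eta+2H\beta\lesssim H\omega\ln n+H\beta .\tag{13}$$

*Steps with $J_h=i<m$.* Here $\gamma_i>\eta\ge\omega$, so both $q^i$ and $q^{i+1}$ are $(2\gamma_i,b)$-consistent. Lemma 4 with $\theta=\gamma_i$ gives
$$U^{q^i}\le3H\gamma_i+Z,\qquad U^{q^{i+1}}\le3H\gamma_i+Z'.$$
Both $\mathbb EZ_1$ and $\mathbb EZ_1'$ are at most $H\zeta_i$, where $\zeta_i=\min\{\beta,\beta^2/\gamma_i\}$.

Let $O_i$ be the event that $J$ is ever set to $i$. At that moment, the proposed action would exceed budget $i$. It would not exceed budget $i+1$. Indeed, if $i+1$ is the current index, the action has zero $q^{i+1}$-gap. Otherwise this follows from the maximality of $i$ in step (b).

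Since $B_{i+1}\le B_i/6$, the event $O_i$ is contained in the event of Lemma 6 for $(q^i,q^{i+1})$ with $B=B_i$. Take $K=7H\gamma_i$, so that $B_i/(6K)=\ln n$. Applying Ville's inequality to $Z+Z'$, we get
$$\Pr(O_i)\le\frac9n+\Pr\Big(\max_h(Z_h+Z_h')(x_h)>H\gamma_i\Big)\le\frac9n+\frac{2\zeta_i}{\gamma_i}.$$

While $J_h=i$, the policy is greedy for $q^i$, so the first term on the right of (12) vanishes. The interval is nonempty only on $O_i$. Optional stopping gives $\mathbb E[\mathbf 1\{\sigma\le H\}Z_\sigma(x_\sigma)]\le H\zeta_i$. These steps therefore contribute at most
$$6H\gamma_i\Pr(O_i)+2H\zeta_i\le54H\gamma_i/n+14H\zeta_i .\tag{14}$$

*Summation.* The tolerances decrease geometrically, so $\sum_i\gamma_i\le\frac65\gamma_1$. If $\beta=0$, every $\zeta_i$ vanishes. Otherwise, the indices with $\gamma_i\ge\beta$ contribute at most $\frac65\beta$ to $\sum_{i<m}\zeta_i$. The remaining indices satisfy $\beta/\ln n<\gamma_i<\beta$, so there are at most $1+\log_6\ln n$ of them. Hence $\sum_{i<m}\zeta_i\lesssim\beta\ln\ln n$. Adding (13) and the terms (14) proves the proposition. ∎

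### C.5 Proof of the model selection guarantee

Fix $j\in[M]$. The last term in Proposition 1 is at most $H^2/n\le Hs_j$, so it is absorbed in both bounds.

*Proof of (4) when $s_j\le\hat s$.* Index $j$ is scanned in step 4 of Algorithm 1. Let $m$ be the position of the last kept index that is at most $j$. The keeping rule and Lemma 3 give $\gamma_m\le6\varepsilon_j\le18\alpha_j$. By Lemma 3(1), each $q^i$ with $i\le m$ is $(\gamma_i+6\alpha_j,19s_j)$-consistent. Apply Proposition 1 with $\omega=18\alpha_j$ and $b=19s_j$.

*Proof of (4) when $s_j>\hat s$.* Every listed sequence comes from a class with $s_k\le\hat s$, and hence with $k<j$. Also $\lambda_{\hat k}\le\hat s<s_j$. By Lemma 3(1), every $q^i$ is $(\gamma_i+6\alpha_j,21s_j)$-consistent. Since $\gamma_I=0$, Proposition 1 applies with $m=I$, $\omega=6\alpha_j$ and $b=21s_j$.

*Proof of (5).* Lemma 3 gives $\hat s\le\lambda_j+s_j\le2\bar\alpha_j+s_j$. For a listed sequence from class $k$, apply Lemma 3(2) with the index $\max\{j,k\}$. This shows that every $q^i$ is $(\gamma_i,b)$-consistent with
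$$b=2\hat s+5\bar\alpha_j+14\max\{s_j,\hat s\}\le37\bar\alpha_j+16s_j .$$
Apply Proposition 1 with $m=I$ and $\omega=0$.

These conclusions hold for all $j$ on the event of Lemma 2. Taking the minimum over $j$ proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

### D.1 Construction

Use the classes of Appendix A with the cells *wait*, *gate*, *prize* and *out*. Put $c=H\varepsilon/8$ and
$$r_h(z,a)=\tfrac12-ca+\varepsilon\,\mathbf 1\{z=\textit{prize}\}.$$
An episode starts at *wait* or *gate*, each with probability $1/2$. Initial states and all successor states have flag $0$. The transitions are as follows.

- The cells *prize* and *out* are absorbing.
- From *wait*, either action leads to *gate* with probability $1/H$, and otherwise to *wait*.
- From *gate*, action $0$ leads to *out*.
- From *gate*, action $1$ leads to *prize* or back to *gate*. In A it leads to *prize* exactly when the flag is $1$. In B a fair coin decides.

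Each $\mu_h$ is uniform on the $16$ triples $(z,u,a)$, and the data are independent across steps. Thus $C\le16$, and the visible data have the same law in A and B. By the two facts in Appendix A, $\alpha_1(\infty)\le\varepsilon$ in A, and $\mathcal F_2$ is complete in B. The two families consist of the lifts of these instances.

In A, an episode never reaches *prize*. The regret is therefore $c$ times the expected number of plays of action $1$.

In B, at *gate* and at a step $h\le H/2$, playing $1$ once and then always $0$ improves on playing $0$ by at least $\varepsilon(H-h)/2-c\ge c$. So action $0$ has $Q^*$-gap at least $c$ there.

### D.2 General policies

Fix a blind learner and start its policy at *gate* in A. Let $\tau$ be the number of initial consecutive plays of $1$.

Couple this with a run in B that uses the same visible data and the same internal randomness. Given these, the first $\tau$ coins all return to *gate* with probability $2^{-\tau}$. If they do and $\tau<H/2$, the policy plays $0$ at *gate* at step $\tau+1\le H/2$. By (1), the expected regrets in A and B are at least
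$$\frac c2\,\mathbb E\tau\qquad\text{and}\qquad\frac c2\,\mathbb E\big[2^{-\tau}\mathbf 1\{\tau<H/2\}\big],$$
respectively. If $\Pr(\tau\ge\ell)\ge1/2$, the first is at least $H\varepsilon\ell/32$. Otherwise the second is at least $H\varepsilon2^{-\ell}/32$.

### D.3 Markov policies

Let $p_h$ be the probability that the returned blind policy plays $0$ at *gate* at step $h$. Put $S=\min\{1,\sum_{h\le H/2}p_h\}$. The law of $S$ is the same in A and B.

In A, an episode that starts at *gate* plays $1$ for the first $H/2$ steps with probability at least $1-S$. The expected regret is thus at least $cH(1-\mathbb ES)/4$.

In B, every policy is at *gate* at step $1$ with probability $1/2$. At each step $2\le h\le H/2$, arrivals from *wait* put it there with probability at least
$$\frac12\Big(1-\frac1H\Big)^{h-2}\frac1H\ge\frac1{4H}.$$
By (1), the expected regret is at least $c\,\mathbb ES/(4H)$.

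If $\mathbb ES\le1/2$, the regret in A is at least $H^2\varepsilon/64$. Otherwise the regret in B is at least $\varepsilon/64$. Lemma 1 with $N$ large gives both claims of the theorem. ∎
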